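# Exact algorithm for mixed-integer linear fractional programs with denominators of rank two

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies the exact minimization of a sum of linear ratios over the mixed-integer points of a rational polytope on which the denominators are positive. When the denominators span a space of dimension at most two, we solve the problem in polynomial time in every fixed dimension, for any number of ratios. The algorithm combines the Charnes–Cooper transformation with a reflection argument. In fixed dimension, it also minimizes any densely encoded rational function that has a positive denominator and is quasiconcave on each slice of the polytope by a given pencil of hyperplanes. For sums of ratios, the number of continuous variables may grow, provided that the number of integer variables and the rank of the continuous constraint columns, excluding simple bounds, are fixed. With denominators of rank three, the problem is NP-hard for four ratios and two integer variables. Finally, the hospital charge-setting model is polynomially solvable for two departments and a fixed number of integer variables, and NP-hard for three departments and nine integer variables.

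**Keywords:** sum of linear ratios; mixed-integer programming; fixed dimension; Charnes–Cooper transformation; computational complexity

**Mathematics Subject Classification:** 90C11, 90C26, 90C32, 90C60

## 1. Introduction

Sums of linear ratios occur in hospital charge setting [2] and in transportation and portfolio models; see [1] for references. With continuous variables, one ratio reduces to a linear program [3]. Two ratios can be treated by a parametric simplex method [4], but already give an NP-hard problem [5]. Chaiblaine and Moulaï [6] gave an exact method for integer variables. Recently, Ge and Jiao [1] treated mixed-integer variables by branching on the reciprocals of the denominators. For $p$ ratios and tolerance $\epsilon$, their iteration bound has order $\epsilon^{-p}$.

We consider their problem with rational data and with the simple bounds displayed separately:

$$
\text{(LFP)}:\quad
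\begin{cases}
U=\min\ f(x)=\displaystyle\sum_{i=1}^p\frac{N_i(x)}{D_i(x)}=\sum_{i=1}^p\frac{d_i^\top x+c_i}{e_i^\top x+g_i}\\[2mm]
\text{s.t. } x\in P\cap(\mathbb R^{n_a}\times\mathbb Z^{n_q}),\quad P=\{x\mid Ax\le b,\ \underline x\le x\le\overline x\}.
\end{cases}
$$

Here $n=n_a+n_q$, and every $D_i$ is positive on $P$. Let $r$ be the rank of the vectors $(e_i,g_i)$, which we call the *denominator rank*. Let $\kappa$ be the rank of the columns of $A$ that belong to continuous variables.

The motivating example in [1] is the hospital model

$$
\text{(HM)}:\quad
\begin{cases}
\max\ \displaystyle\sum_i\Big[\sum_j\hat o_{ij}(1+x_{ij})+\hat C_i\frac{\sum_j\hat m_{ij}(1+x_{ij})}{\sum_j\hat c_{ij}(1+x_{ij})}\Big]\\[2mm]
\text{s.t. }\displaystyle\sum_{i,j}\hat c_{ij}x_{ij}=\hat q\sum_{i,j}\hat c_{ij},\quad \tilde l_{ij}\le x_{ij}\le\tilde u_{ij},\quad x_{ij}\in\mathbb R\text{ or }\mathbb Z.
\end{cases}
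$$

The index $i$ runs over departments and $j$ over procedures. The data satisfy $\hat c_{ij}>0$, $\hat m_{ij},\hat o_{ij}\ge0$ and $\tilde l_{ij}\le\hat q\le\tilde u_{ij}$, and the denominators are again assumed positive.

The budget equation of (HM) fixes the sum of the denominators, so it lowers their rank. The rank can be far smaller than $p$. For example, the expectation of one ratio whose numerator and constant term $g$ depend on a scenario has $r\le2$ for any number of scenarios. The bound in [1] nevertheless pays a factor $1/\epsilon$ for each ratio. This suggests a question: *for which denominator ranks can the mixed-integer problem be solved exactly in polynomial time, whatever the number of ratios?*

The natural starting point is fixed dimension. There, integer minimization is polynomial for linear [7], concave [8, 9] and convex polynomial objectives [10]. It is NP-hard for quartics in two variables [11], although approximation schemes exist [11–13]. Cubics and homogeneous polynomials are tractable over polygons [14]. In 2026, Ari and Hildebrand [15] and, independently, Wei (see [16]) settled indefinite quadratics in every fixed dimension, and the preprint [17] addresses cubics.

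Clearing denominators in $f\le\text{const}$ gives an inequality of degree $p$, so these results on low degree reach at most three ratios. Nor need $f$ be quasiconvex or quasiconcave when $r=2$. We know of no earlier exact polynomial algorithm for this class.

Our contributions are the following.

1. For $r\le2$ and fixed $n_q+\kappa$, problem (LFP) is solved exactly in polynomial time. The numbers of ratios, constraints and continuous variables are unrestricted (Theorem 3.3). This includes every fixed dimension.
2. In fixed dimension, the same holds for densely encoded rational functions of any degree that have a positive denominator and are quasiconcave on the slices of a given pencil (Theorem 3.2). Thus concave integer minimization stays tractable when one variable is allowed an arbitrary polynomial nonlinearity.
3. For $r=3$, problem (LFP) is NP-hard with $p=4$, $n_q=2$ and $n_a=0$ (Theorem 4.1). Problem (HM) is polynomial for two departments and fixed $n_q$, and NP-hard for three departments and $n_q=9$ (Theorem 4.2).

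Several ingredients are borrowed. Geometric subdivision of slacks comes from the study of integer hulls [8], and parallelepiped covers are used for quadratic objectives in [15]. Branching on flat directions is Lenstra's idea [7]. The grid for continuous variables follows [12], and the use of quadratic congruences follows [11]. The main new step is Theorem 2.1, which pairs each region with a reflected region of comparable width on which the objective is nowhere worse.

Section 2 constructs these pairs. Section 3 presents and analyzes the algorithm. Section 4 treats rank three and the hospital model, and Section 5 concludes.

## 2. Equivalence transformation and reflection technique

We first isolate the property of rank two that the algorithm uses.

**Definition 2.1.** *A pencil instance consists of a rational polytope $P\subseteq\mathbb R^n$, affine functions $D,E$ and polynomials $G,H$. All four functions have integer coefficients, and $D,H>0$ on $P$. With $t=E/D$, the objective $f=G/H$ is required to be quasiconcave on every slice*
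$$P_\tau=\{x\in P\mid t(x)=\tau\}.$$

The polynomials are encoded densely, and their degrees are part of the input. The algorithm assumes these conditions and does not test them.

**Lemma 2.1.** *For fixed $n$, an instance of (LFP) with $r\le2$ can be converted into a pencil instance in polynomial time.*

**Proof.** Let $D$ be a positive multiple of $D_1$, and choose $E$ so that every $D_i$ is a linear combination of $D$ and $E$. Then $D_i=\rho_i(t)D$, where $\rho_i$ is affine and positive on $t(P)$. Hence
$$
f(x)=\frac1{D(x)}\sum_{i=1}^p\frac{N_i(x)}{\rho_i(\tau)},\qquad x\in P_\tau. \tag{2.1}
$$
This is a single linear ratio, so it is quasiconcave. Take $H=\prod_iD_i$ and $G=fH$, and scale to integer coefficients. Both polynomials have at most $(p+1)^n$ coefficients, each of polynomial size. □

We use three standard facts.

- **(F1)** For fixed $n$, one can find an integer point in a nonempty rational polytope $C\subseteq\mathbb R^n$, or show that none exists, in polynomial time. In the latter case one can also find $a\in\mathbb Z^n\setminus\{0\}$ with
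$$\operatorname{width}_a(C):=\max_Ca^\top x-\min_Ca^\top x\le\omega_n,$$
where $\omega_n$ depends only on $n$ [7], [18, Section 18.4].
- **(F2)** In fixed dimension, the faces of a rational polytope and the cells of a rational hyperplane arrangement can be listed in polynomial time [19].
- **(F3)** The real roots of univariate integer polynomials can be isolated and compared in polynomial time, and the signs of other such polynomials at these roots can be determined in polynomial time. Distinct roots of a polynomial of dense size $L$ are at least $2^{-\operatorname{poly}(L)}$ apart [20, Chapter 10].

For the rest of this section, fix $n\ge1$ and a pencil instance in which $P$ is full-dimensional and $t$ is nonconstant.

For an affine function $\ell(x)=a^\top x+a_0$, write $\hat\ell(s,y)=a^\top s+a_0y$. The Charnes–Cooper map
$$\pi(x)=(s,y)=\frac{(x,1)}{D(x)}$$
is a bijection from $\{D>0\}$ onto the part $y>0$ of the hyperplane $\Pi=\{\hat D=1\}$. Its inverse is $x=s/y$. Both maps send segments onto segments and rational polytopes onto rational polytopes. Moreover,
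$$\hat\ell(\pi(x))=\ell(x)/D(x). \tag{2.2}$$

In particular, $t$ becomes the linear function $\hat E$, and the slices become parallel. The transformation destroys the lattice, however. We therefore construct regions in $\Pi$ and pull them back before using integrality.

**Definition 2.2.** *A chart is a map $\psi:[-3,3]^n\to P$ of the form*
$$\psi(\lambda)=\pi^{-1}\Big(z+\sum_{j=1}^n\lambda_ju_j\Big),$$
*with rational data, such that $\hat E(u_1)>0$, $\hat E(u_j)=0$ for $j\ge2$, and $\max D\le2\min D$ on its image. Its core is $\psi([-1,1]^n)$.*

**Lemma 2.2.** *In polynomial time one can list charts and rational hyperplanes such that every integer point of $P$ lies in a listed core or on a listed hyperplane.*

**Proof.** Let $\mu=\min_PD$, and cut $P$ into the slabs $2^k\mu\le D\le2^{k+1}\mu$, $k\ge0$. Polynomially many are nonempty, and the full-dimensional ones cover $P$.

Write such a slab as $Q=\{x\mid\sigma_j(x)\ge0\ \forall j\}$, where the $\sigma_j$ are integer affine functions and include the constant $1$. Since $Q$ is bounded,
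$$\pi(Q)=\{z\in\Pi\mid\hat\sigma_j(z)\ge0\ \forall j\}.$$
List the hyperplanes $\sigma_j=0$ for the nonconstant $\sigma_j$. Every other integer point $x\in Q$ has $\sigma_j(x)\ge1$ for all $j$, and therefore
$$\hat\sigma_j(\pi(x))>\nu:=1/(2\max_PD).$$

Cut the polytope $\{z\in\Pi\mid\hat\sigma_j(z)\ge\nu\ \forall j\}$ along the levels
$$\hat\sigma_j=\nu\Big(1+\frac1{6n}\Big)^k,\qquad k=1,2,\ldots,$$
ignoring functions that are constant on $\Pi$. Only polynomially many levels meet the polytope. By (F2) we can list the full-dimensional closed cells, which cover the images of the remaining integer points.

Take a cell $R$ and a vertex $z$ of $R$, and put $V=R-R$. For $u\in V$ we have $|\hat\sigma_j(u)|\le\hat\sigma_j(z)/(6n)$. Thus
$$z+6nV\subseteq\pi(Q). \tag{2.3}$$

Let $u_1$ be a vertex of $V$ that maximizes $\hat E$. Then $\hat E(u_1)>0$, because $t$ is nonconstant. Among the vertices of the $(n-1)$-dimensional polytope $V_0=2V\cap\ker\hat E$, choose $u_2,\ldots,u_n$ with largest absolute determinant, computed in any basis of the span of $V_0$.

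Since $V$ is symmetric, each $u\in V$ equals $\lambda_1u_1+u'$ with $|\lambda_1|\le1$ and $u'\in V_0$. By multilinearity, the chosen determinant is maximal among all tuples of points of $V_0$. Cramer's rule then gives $u'=\sum_{j\ge2}\lambda_ju_j$ with $|\lambda_j|\le1$. Consequently,
$$
R\subseteq z+\sum_j[-1,1]u_j,\qquad z+\sum_j[-3,3]u_j\subseteq z+6nV.
$$
By (2.3), these data define a chart whose core contains $\pi^{-1}(R)$. □

The next lemma deals with ties, which quasiconcavity alone does not control.

**Lemma 2.3.** *Let $\varphi$ be a rational function that has no pole and is quasiconcave on $[-1,1]$. If $\varphi(-1)\ge\varphi(0)$, then $\varphi(1)\le\varphi(0)$.*

**Proof.** Suppose that $\varphi(1)>\varphi(0)$, and let $\theta\in[-1,0]$. Quasiconcavity on $[\theta,1]$ gives $\varphi(\theta)\le\varphi(0)$. Quasiconcavity on $[-1,0]$ gives the reverse inequality. Hence $\varphi$ is constant on $[-1,0]$. Being rational, it is constant everywhere, a contradiction. □

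**Theorem 2.1.** *For fixed $n\ge1$ and a full-dimensional pencil instance with nonconstant $t$, one can list in polynomial time rational hyperplanes and pairs $(C,C')$ of rational polytopes contained in $P$ such that:*

*(i) every integer point of $P$ lies on a listed hyperplane or in some $C$;*

*(ii) $\max_{C'}f\le\min_Cf$ for each pair;*

*(iii) $\operatorname{width}_a(C)\le6\operatorname{width}_a(C')$ for each pair and every $a\in\mathbb R^n$.*

**Proof.** Keep the hyperplanes of Lemma 2.2 and treat each chart $\psi$ separately. Write
$$\lambda=(\tau,w),\qquad \Omega=[-1,1]^{n-1},\qquad F=f\circ\psi.$$
Points with the same $\tau$ are mapped into one slice. Hence $F(\tau,\cdot)$ is quasiconcave on $[-3,3]^{n-1}$.

*Subdivision.* At integer points of $P$, distinct values of $t=E/D$ differ by at least $(\max_PD)^{-2}$. Choose $\delta=2^{-k}\le1$ of polynomial size with
$$\delta\hat E(u_1)<(\max_PD)^{-2}.$$
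If $J\subseteq[-1,1]$ is an interval of length $\delta$, then all integer points of $\psi(J\times\Omega)$ lie in one slice. By (F1) we find such a point $\bar x$, if there is one, and list the hyperplane $E=t(\bar x)D$. We call this operation *removing* $J$.

For each vertex $v$ of $\Omega$, the function $F_v(\tau)=F(\tau,v)$ is rational, has polynomial size, and has no pole on $[-1,1]$. Consider all differences $F_v-F_{v'}$ and all derivatives $dF_v/d\tau$, omitting those that vanish identically. Let $Z$ be the set of their zeros in $[-1,1]$.

Remove every closed interval of the grid $\delta\mathbb Z$ in $[-1,1]$ that meets $Z$. There are at most $2|Z|$ of them, and (F3) finds them. The other grid intervals form polynomially many maximal runs $[\alpha,\beta]$. On each run, one vertex $v$ satisfies $F_v=\min_{v'}F_{v'}$ throughout, and $F_v$ is monotone. A quasiconcave function on $\Omega$ attains its minimum at a vertex, so
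$$F(\tau,w)\ge F_v(\tau),\qquad \tau\in[\alpha,\beta],\ w\in\Omega. \tag{2.4}$$
Lemma 2.3, applied on the segment from $w$ to $2v-w$, now gives
$$F(\tau,2v-w)\le F_v(\tau),\qquad \tau\in[\alpha,\beta],\ w\in\Omega. \tag{2.5}$$

*Reflection.* Suppose that $F_v$ is nondecreasing on the run; the other case is symmetric. Remove $[\alpha,\alpha+\delta]$. Cover the rest by the $O(1+\log(1/\delta))$ intervals
$$[\tau_1,\tau_2]=\big[\alpha+2^j\delta,\ \min\{\alpha+2^{j+1}\delta,\beta\}\big],\qquad j\ge0,\ \tau_1<\beta.$$
For each of them put
$$B=[\tau_1,\tau_2]\times\Omega,\qquad B'=[2\tau_1-\tau_2,\tau_1]\times(2v-\Omega).$$
Thus $B'$ is the reflection of $B$ in its vertex $(\tau_1,v)$. We have $2\tau_1-\tau_2\ge\alpha$ and $B'\subseteq[-3,3]^n$. List the pair $C=\psi(B)$, $C'=\psi(B')$. Property (i) holds by construction.

By (2.4) and monotonicity, $F\ge F_v(\tau_1)$ on $B$. By (2.5) and monotonicity, $F\le F_v(\tau_1)$ on $B'$. This proves (ii).

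*Widths.* The box $B$ lies in the threefold dilate of $B'$ about the center of $B'$. Therefore every affine function $h$ satisfies $\max_B|h|\le3\max_{B'}|h|$. For affine $\ell$, the function $h=(\ell/D)\circ\psi$ is affine by (2.2). Since $D$ varies by a factor at most two on the chart,
$$\max_C|\ell|\le6\max_{C'}|\ell|.$$
Take $\ell(x)=a^\top x-a_0$, where $a_0$ is the midpoint of the range of $a^\top x$ on $C'$. This proves (iii). □

## 3. Global algorithm and its theoretical analysis

We first treat pure integer pencil instances. We then add a fixed number of continuous variables, and finally an unrestricted number.

### 3.1. Branching method

For a pair $(C,C')$ from Theorem 2.1, apply (F1) to $C'$.

(i) If an integer point of $C'$ is found, record it and discard $C$. This point is feasible and at least as good as every point of $C$.

(ii) Otherwise we obtain a nonzero integer vector $a$ with $\operatorname{width}_a(C)\le6\omega_n$. Branch on the hyperplanes $a^\top x=k$, $k\in\mathbb Z$, that meet $C$. There are at most $6\omega_n+1$ of them.

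### 3.2. Reflection-and-branch algorithm

The input is a pencil instance. The output is a minimizer over $P\cap\mathbb Z^n$ or a report of infeasibility.

**Step 0.** If $P$ is empty, report infeasibility. If $n=0$, return its only point. If $P$ is not full-dimensional, list one rational hyperplane containing it and go to Step 3. If $t$ is constant, replace $E$ by an integer affine function that is not proportional to $D$.

**Step 1.** Compute the hyperplanes and pairs of Theorem 2.1.

**Step 2.** Apply the branching method to every pair. Record the points found and add the new hyperplanes to the list.

**Step 3.** For each listed hyperplane containing integer points, use the Hermite normal form to write those points as $x^0+Tx'$, $x'\in\mathbb Z^{n-1}$, where $T$ has rank $n-1$. Substitute this into $P,D,E,G,H$. Solve the resulting instance recursively, and record its solution, if any, in the original coordinates.

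**Step 4.** Return a recorded point of least objective value. If there is none, report infeasibility.

### 3.3. Theoretical analysis

**Theorem 3.1.** *For every fixed $n$, the algorithm minimizes the objective of a pencil instance over $P\cap\mathbb Z^n$ in polynomial time.*

**Proof.** If $t$ is constant, then $f$ is quasiconcave on all of $P$, so the replacement in Step 0 gives a pencil instance. The substitutions in Step 3 also give pencil instances.

We prove correctness by induction on $n$. All recorded points are feasible. Let $x^*$ be optimal. If it lies on a listed hyperplane, the recursive call returns an optimal point. Otherwise, Theorem 2.1(i) places it in a polytope $C$ that was discarded. The point recorded in $C'$ is then optimal by Theorem 2.1(ii).

Apart from recursion, a call takes polynomial time. It creates polynomially many instances of polynomial size, since affine substitution does not increase degrees. The recursion depth is at most the constant $n$, so the total time is polynomial. □

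With continuous variables the optimum may be irrational.

**Definition 3.1.** *To solve an instance exactly is to report infeasibility, or to return the optimal value and a minimizer $x'+\theta(x''-x')$ with rational $x',x''$ and real algebraic $\theta$. Algebraic numbers are given by integer polynomials and isolating intervals.*

**Theorem 3.2.** *For fixed $n=n_a+n_q$, a pencil instance can be solved exactly over $P\cap(\mathbb R^{n_a}\times\mathbb Z^{n_q})$ in polynomial time.*

**Proof.** Assume $n_a\ge1$, write $x=(x_a,\xi)$, and describe $P$ by integer inequalities. For an integer vector $\xi$ with nonempty fiber $P^\xi$, let $U(\xi)$ be the minimum of $f$ on that fiber.

*The minimum lies on an edge.* Intersect $P^\xi$ with the slice through a minimizer. By quasiconcavity, some vertex of this intersection is also a minimizer. That vertex lies on an edge of $P^\xi$, where a one-point fiber counts as an edge.

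*The values $U(\xi)$ are separated.* Parametrize an edge by $\theta\in[0,1]$. Then $f=\tilde G(\theta)/\tilde H(\theta)$ with integer polynomials and $\tilde H>0$. Their sizes have a polynomial bound independent of $\xi$ and of the edge.

The minimum on the edge is attained at an endpoint or at a root of a nonzero polynomial $\tilde G'\tilde H-\tilde G\tilde H'$. In either case, the minimal polynomial $\chi$ of this point has polynomial size. The minimum value is a root of
$$\operatorname{Res}_\theta\big(\chi,\ \tilde G-Y\tilde H\big)\in\mathbb Z[Y].$$
This resultant has polynomial size. It is nonzero, because $\chi$ is irreducible and does not divide $\tilde H$.

Apply (F3) to the product of two such resultants. This gives a computable $\Delta=2^{-\operatorname{poly}}$ such that distinct values $U(\xi)$ differ by at least $\Delta$. The same argument, applied to $\tilde H$, bounds $\min_{[0,1]}\tilde H$ below by $2^{-\operatorname{poly}}$. Hence there is a computable $\Lambda=2^{\operatorname{poly}}$ with $|(\tilde G/\tilde H)'|\le\Lambda$ on all these edges.

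*A fine grid identifies an optimal $\xi$.* Let $M$ be the product of the absolute values of the nonzero $n_a\times n_a$ minors of the continuous columns in the description of $P$. It has polynomial size because $n_a$ is fixed. All vertices of all fibers $P^\xi$ lie in $M^{-1}\mathbb Z^{n_a}$.

Put $K=\lfloor\Lambda/\Delta\rfloor+1$, and round the edge parameter of an optimal point to a multiple of $1/K$. The result is feasible, has $x_a\in(KM)^{-1}\mathbb Z^{n_a}$, and has value below $U+\Delta$.

After rescaling $x_a$, minimization over this grid is a pure integer pencil instance. It is feasible exactly when the original instance is. Theorem 3.1 returns a point whose integer part $\bar\xi$ satisfies $U(\bar\xi)<U+\Delta$, and hence $U(\bar\xi)=U$. Finally, list the edges of $P^{\bar\xi}$ and minimize on each of them by (F3). □

**Remark 3.1.** With $D=1$ and $E=x_1$, Theorem 3.2 covers every densely encoded polynomial that is concave in $(x_2,\ldots,x_n)$ for each value of $x_1$. An example is $h_1(x_1)+\sum_{j\ge2}h_j(x_1)x_j$ with arbitrary polynomials $h_j$. Unless $\mathrm P=\mathrm{NP}$, concavity cannot be replaced by convexity: the hard quartics $(x_1^2-\alpha-\beta x_2)^2$ of [11] are convex in $x_2$.

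We now turn to the large-scale setting.

**Theorem 3.3.** *For every fixed $k$, problem (LFP) with $r\le2$ and $n_q+\kappa\le k$ can be solved exactly in polynomial time. The numbers of ratios, constraints and continuous variables are part of the input.*

**Proof.** We construct polynomially many restrictions with at most $k+2$ variables, one of which contains an optimal point.

Take $D,E,\rho_i$ as in (2.1), whose derivation does not need fixed $n$. Consider the space spanned by the continuous parts of the rows of $A$ and of the gradients of $D$ and $E$. Let the rows of $W$ be a rational basis of this space. There are at most $\kappa+2$ of them. For each continuous variable put
$$h_j(\tau)=\sum_{i=1}^p\frac{d_{ij}}{\rho_i(\tau)}.$$

Let $(x_a^*,\xi^*)$ be optimal, and let $\tau^*$ be the value of $t$ there. For the analysis only, consider the linear program
$$\min\{h(\tau^*)^\top x_a\mid Wx_a=Wx_a^*,\ \underline x_a\le x_a\le\overline x_a\}. \tag{3.1}$$
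Each feasible $x_a$ gives a feasible point $(x_a,\xi^*)$ of (LFP) with unchanged $D$ and $E$. By (2.1), every optimal solution of (3.1) gives an optimal solution of (LFP).

Add $\varepsilon^j$ to the $j$th cost in (3.1). For sufficiently small $\varepsilon>0$, an optimal basic solution of the perturbed program is optimal for (3.1). Let $I$ be an optimal basis. The reduced cost of $j\notin I$ is
$$\bar h_{I,j}(\tau^*)+q_{I,j}(\varepsilon),$$
where
$$\bar h_{I,j}=h_j-h_I^\top W_I^{-1}W_j,\qquad q_{I,j}(\varepsilon)=\varepsilon^j-\sum_{i\in I}(W_I^{-1}W_j)_i\,\varepsilon^i.$$

The polynomial $q_{I,j}$ is nonzero. For small $\varepsilon$, the reduced cost has the sign of $\bar h_{I,j}(\tau^*)$ if this is nonzero, and otherwise the sign of the lowest-order coefficient of $q_{I,j}$. A positive reduced cost puts $x_j$ at its lower bound, and a negative one puts it at its upper bound. Thus $I$ and the signs of the numbers $\bar h_{I,j}(\tau^*)$ determine all nonbasic variables.

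These are also the signs at $\tau^*$ of the polynomials $\bar h_{I,j}\prod_i\rho_i$, which have degree less than $p$. For a given $I$, these polynomials realize at most $2n_ap+1$ sign vectors on $\mathbb R$, and (F3) lists them. There are at most $(n_a+1)^{\kappa+2}$ bases.

For every basis and every such sign vector, fix the nonbasic variables by the rule above. This leaves an instance of (LFP) with $r\le2$ and at most $n_q+\kappa+2$ variables. Solve it by Lemma 2.1 and Theorem 3.2, and compare the resulting values by (F3). All these instances are restrictions of the original one, and one of them contains an optimal point whenever the original is feasible. □

## 4. Rank three and the hospital model

Manders and Adleman [21] proved that the following problem is NP-complete. Given integers $0\le\alpha<\beta$ and $\gamma\ge0$, decide whether $u^2\equiv\alpha\pmod\beta$ for some integer $0\le u\le\gamma$. Equivalently, decide whether
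$$u^2-\alpha-\beta v=0\quad\text{for some }(u,v)\in S:=\big([0,\gamma]\times[0,\gamma^2]\big)\cap\mathbb Z^2. \tag{4.1}$$

**Theorem 4.1.** *Problem (LFP) is NP-hard for $r=3$, $p=4$, $n_q=2$ and $n_a=0$, even when $P$ is a rectangle.*

**Proof.** Consider
$$
\Phi(s,w)=\frac{105s-514w}{1+s+w}+\frac{-42s+67w}{1+2s}+\frac{7s-94w}{1-3s-w}-70s+541w.
$$
Give $s$ weight one and $w$ weight two. The Taylor coefficients of weight at most four of the three fractions are as follows.

| Fraction | $s$ | $w$ | $s^2$ | $sw$ | $s^3$ | $s^4$ | $s^2w$ | $w^2$ |
|---|---|---|---|---|---|---|---|---|
| First | 105 | −514 | −105 | 409 | 105 | −105 | −304 | 514 |
| Second | −42 | 67 | 84 | −134 | −168 | 336 | 268 | 0 |
| Third | 7 | −94 | 21 | −275 | 63 | 189 | −804 | −94 |
| Sum | 70 | −541 | 0 | 0 | 0 | 420 | −840 | 420 |

Hence there is an absolute constant $C_1$ such that
$$|\Phi(s,w)-420(s^2-w)^2|\le C_1\theta^5$$
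whenever $|s|\le\theta$, $|w|\le\theta^2$ and $\theta\le1/10$.

Let $R=\gamma+\beta+\beta\gamma^2$ and $\eta=1/(C_0R^5)$, where $C_0$ is a sufficiently large absolute integer constant. Substitute $s=\eta u$ and $w=\eta^2(\alpha+\beta v)$, and take $\theta=\eta R$. All denominators are positive on the rectangle, and
$$\big|\Phi-420\eta^4(u^2-\alpha-\beta v)^2\big|\le\eta^4. \tag{4.2}$$

The minimum over $S$ is therefore at most $\eta^4$ if (4.1) holds, and at least $419\eta^4$ otherwise. Counting the affine term as a ratio with denominator $1$, we have $p=4$ and $r=3$. All data have polynomial size. □

**Remark 4.1.** Unless $\mathrm P=\mathrm{NP}$, none of the three restrictions in Theorem 3.3 can be dropped. Theorem 4.1 shows this for $r\le2$. With unrestricted $\kappa$, the problem is NP-hard for $p=2$ and $n_q=0$ [5]. With unrestricted $n_q$, it contains bounded integer linear programming, where $r=1$ and $\kappa=0$.

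In (HM), each department has its own variables and only one equation links the departments. The same threshold nevertheless appears.

**Theorem 4.2.** *(i) With two departments and a fixed number of integer variables, problem (HM) can be solved exactly in polynomial time, for any number of procedures.*

*(ii) With three departments, each having three procedures with integer variables, problem (HM) is NP-hard.*

**Proof.** (i) Put $D_i=\sum_j\hat c_{ij}(1+x_{ij})$. The budget equation makes $D_1+D_2$ a constant $B_0$. The denominators may therefore be written as $1$, $D_1$ and $B_0-D_1$, so $r\le2$. Also $\kappa\le1$. Apply Theorem 3.3 to the negated objective.

(ii) Keep the notation of Theorem 4.1, enlarging $C_0$ if necessary. Give department $i$ its own copy $(u_i,v_i)\in S$, with $s_i=\eta u_i$ and $w_i=\eta^2(\alpha+\beta v_i)$. Define
$$
\begin{aligned}
D_1&=1+s_1+w_1+\eta^4u_1,\\
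D_2&=1+2s_2-\eta^4u_2+\eta^5v_2,\\
D_3&=1-3s_3-w_3-\eta^5v_3.
\end{aligned}
$$
The equation $D_1+D_2+D_3=3$ reads
$$\eta(u_1+2u_2-3u_3)+\eta^2(\beta v_1-\beta v_3)+\eta^4(u_1-u_2)+\eta^5(v_2-v_3)=0.$$
Each bracket is an integer of absolute value at most $3R$. Since $\eta<1/(9R)$, the first nonzero term would outweigh all later ones. Thus the equation holds exactly when every bracket vanishes, that is, when the three copies agree.

Let $N_i$ be the $i$th numerator of $\Phi$, evaluated at $(s_i,w_i)$, and put
$$\Psi=\sum_{i=1}^3\frac{N_i}{D_i}-70s_1+541w_1.$$
The numerators are $O(\eta R)$. The denominators are at least $1/2$ and differ from those of $\Phi$ by $O(\eta^4R)$. At feasible points, $|\Psi-\Phi|$ is therefore $O(\eta^5R^2)$, which is at most $\eta^4$ for large $C_0$. By (4.2), the minimum of $\Psi$ is at most $2\eta^4$ if (4.1) holds, and at least $418\eta^4$ otherwise.

It remains to write the maximization of $-\Psi$ in the form (HM). Take $\hat q=R$ and
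$$x_{i1}=R\pm u_i,\qquad x_{i2}=R\pm v_i,\qquad x_{i3}=R,$$
with plus signs for $i=1,2$ and minus signs for $i=3$. The third variable is fixed by equal bounds. All variables are nonnegative, and each range contains $\hat q$.

Every affine function of $(u_i,v_i)$ is a linear form in $1+x_{i1}$, $1+x_{i2}$ and $1+x_{i3}$. Let $\hat c_{ij}$ be the coefficients of $D_i$. By inspection, $0<\hat c_{i1},\hat c_{i2}\le3\eta$. Evaluating at $u_i=v_i=0$ gives
$$\hat c_{i3}\ge\frac1{2(1+R)}-6\eta>0.$$
When all $u_i=v_i=0$, every $x_{ij}$ equals $\hat q$ and $\sum_iD_i=3$. Hence the budget equation of (HM) is exactly $\sum_iD_i=3$.

Finally, take $\hat C_i=1$. Read the coefficients $\hat m_{ij}$ from $KD_i-N_i$, and the coefficients $\hat o_{ij}$ from $K\sum_iD_i+70s_1-541w_1$. They are nonnegative for a sufficiently large integer $K$ of polynomial size. On the feasible set, the objective of (HM) then equals $6K-\Psi$. □

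**Remark 4.2.** Part (i) involves only three ratios, but its proof also applies to the expected reward over any explicit list of scenarios. Each scenario may change $\hat o,\hat m,\hat C$ and add a nonnegative constant to each department's total charge. The number of ratios then grows, while all denominators stay in the span of $1$ and $D_1$.

## 5. Conclusions

For sums of arbitrarily many linear ratios, two is the largest denominator rank that permits exact polynomial-time mixed-integer minimization in every fixed dimension, unless $\mathrm P=\mathrm{NP}$. The positive result extends to any number of continuous variables when $n_q+\kappa$ is fixed. Its fixed-dimensional part needs only a rational objective with positive denominator that is quasiconcave on the slices of a pencil.

The results are theoretical. The degree of the running-time bound grows with the fixed parameters, and the algorithm has not been implemented. The hardness proofs use exponentially small gaps, so they do not conflict with approximation bounds such as that of [1]. It remains to be seen whether the reflection test of Section 3.1 is useful as a pruning rule in practical output-space methods.

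## References

1. Z. Ge, H. Jiao, Efficient algorithm for addressing large-scale linear fractional program problems, *AIMS Mathematics*, **10** (2025), 21004–21024.
2. F. H. Mathis, L. J. Mathis, A nonlinear programming algorithm for hospital management, *SIAM Rev.*, **37** (1995), 230–234.
3. A. Charnes, W. W. Cooper, Programming with linear fractional functionals, *Naval Res. Logist. Quart.*, **9** (1962), 181–186.
4. H. Konno, Y. Yajima, T. Matsui, Parametric simplex algorithms for solving a special class of nonconvex minimization problems, *J. Glob. Optim.*, **1** (1991), 65–81.
5. T. Matsui, NP-hardness of linear multiplicative programming and related problems, *J. Glob. Optim.*, **9** (1996), 113–119.
6. Y. Chaiblaine, M. Moulaï, An exact method for solving the integer sum of linear ratios problem, *Optimization*, **73** (2024), 461–479.
7. H. W. Lenstra, Jr., Integer programming with a fixed number of variables, *Math. Oper. Res.*, **8** (1983), 538–548.
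8. W. Cook, M. Hartmann, R. Kannan, C. McDiarmid, On integer points in polyhedra, *Combinatorica*, **12** (1992), 27–37.
9. M. Hartmann, *Cutting planes and the complexity of the integer hull*, Ph.D. thesis, Cornell University, 1989.
10. L. Khachiyan, L. Porkolab, Integer optimization on convex semialgebraic sets, *Discrete Comput. Geom.*, **23** (2000), 207–224.
11. J. A. De Loera, R. Hemmecke, M. Köppe, R. Weismantel, Integer polynomial optimization in fixed dimension, *Math. Oper. Res.*, **31** (2006), 147–153.
12. J. A. De Loera, R. Hemmecke, M. Köppe, R. Weismantel, FPTAS for optimizing polynomials over the mixed-integer points of polytopes in fixed dimension, *Math. Program.*, **115** (2008), 273–290.
13. R. Hildebrand, A short proof of a range-relative FPTAS for polynomial integer optimization over bounded polyhedra, arXiv:2610.29573, 2026.
14. A. Del Pia, R. Hildebrand, R. Weismantel, K. Zemmer, Minimizing cubic and homogeneous polynomials over integers in the plane, *Math. Oper. Res.*, **41** (2016), 511–530.
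15. C. Ari, R. Hildebrand, Bounded integer quadratic programming through parallelepiped covers and discrete convic optimization, arXiv:2609.17889, 2026.
16. L. Wei, Cubic optimization over three nonnegative integers is NP-hard, arXiv:2611.07269, 2026.
17. *Hidden convexity via symmetric displacement covers: Mixed-integer quadratic programming and integer cubic programming in fixed dimension*, preprint, as cited in [13].
18. A. Schrijver, *Theory of linear and integer programming*, Wiley, 1986.
19. H. Edelsbrunner, *Algorithms in combinatorial geometry*, Springer, 1987.
20. S. Basu, R. Pollack, M.-F. Roy, *Algorithms in real algebraic geometry*, 2nd ed., Springer, 2006.
21. K. L. Manders, L. Adleman, NP-complete decision problems for binary quadratics, *J. Comput. Syst. Sci.*, **16** (1978), 168–184.
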